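# Instance-Optimal Private Estimation of a Center of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** The center of a symmetric distribution can often be estimated far more accurately than $n^{-1/2}$, by using the steep parts of its unknown density. We determine how much of this gain survives differential privacy, for every bounded symmetric unimodal density and every $\varepsilon\le1$. We give a single polynomial-time $\varepsilon$-differentially private estimator. With a logarithmic factor more data, it matches up to a constant the best private estimator designed for a small neighborhood of the true density. The construction has two ingredients: 1) weights computed only from distances to a candidate center, which leave the signs independent, and 2) a clipping rule that bounds the sensitivity without releasing the weights. The estimator attains the private two-point testing bound, up to logarithms, for all symmetric log-concave densities. For mixtures of $k$ such densities, the optimal loss relative to that bound is $1+\min\{K^{1/2},\varepsilon K^{3/4}n^{1/4}\}$ up to logarithms, where $K=\min\{k,n^{1/3}\}$.

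*Key words and phrases: adaptive estimation; differential privacy; instance optimality.*

## 1 Introduction

### 1.1 Differential Privacy

Differential privacy (Dwork et al., 2006) limits the influence of each record on a published result. Estimating a location is one of its basic statistical tasks. Private medians and means (Dwork and Lei, 2009; Smith, 2011; Karwa and Vadhan, 2018) have errors of roughly $n^{-1/2}+1/(n\varepsilon)$ for regular densities.

A worst-case rate can be very pessimistic for the distribution at hand. This has led to the study of *instance-optimal* private estimators, which must be nearly best possible at each distribution in a model. The usual benchmark is the difficulty of privately testing between two distributions, which Canonne et al. (2019) characterized.

### 1.2 Adaptive Location Estimation

Suppose that $X_1,\dots,X_n$ are independent with density $f(x-\mu)$, where $f$ is unknown, symmetric and unimodal. The attainable error depends strongly on $f$. It is $n^{-1/2}$ for the Gaussian, $n^{-2/3}$ for the semicircle and $n^{-1}$ for the uniform density. Stone (1975) showed that the Fisher information bound is asymptotically attainable without knowing $f$. Gupta et al. (2023) gave a finite-sample version, and Kao et al. (2024) adapted to some faster rates.

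We ask for the best *private* error at each $f$, and whether one estimator can attain it for all $f$. A natural plan is to learn the shape privately and then use it to estimate the center. However, a jump of relative height $a$ is visible from about $a^{-2}$ nearby observations, while a private test needs about $1/(a\varepsilon)$ of them when $\varepsilon<a$. The data can therefore contain many useful features that are too fine to be published individually.

### 1.3 Related Work and Contributions

The closest work is Compton and Valiant (2025), which has no privacy constraint. They attain the two-point bound within a factor $k\log^3n$ for mixtures of $k$ symmetric log-concave densities. They also show that this bound is unattainable over all symmetric unimodal densities. Wang and Gao (2026) remove the logarithms for a class containing the symmetric log-concave densities.

Under privacy, McMillan et al. (2022) attain the two-point bound for one-parameter exponential families. Asi et al. (2024) give general mechanisms for the same benchmark, with guarantees that depend on the complexity of the model. These results do not identify the optimal error in our model, where the two-point bound can be wrong by a polynomial factor.

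We answer the question up to one logarithmic factor in the sample size. Theorem 2 gives an estimator that is locally minimax at every symmetric unimodal density. It satisfies pure privacy, while its competitors may use approximate or Gaussian privacy. Theorems 3 and 4 determine the worst-case gap to the private two-point bound, jointly in $n$, $k$ and $\varepsilon$.

We use several earlier ideas. Choosing weights from magnitudes while keeping signs hidden comes from Barber and Candès (2015) and Lei and Fithian (2018). Xia and Cai (2023) use this device for selection inside a private procedure. The interval balance test in our score, and the use of random staircases as hard instances, are due to Compton and Valiant (2025). Splitting a private testing problem into a Hellinger part and a total variation part follows Canonne et al. (2019).

Section 2 defines the benchmarks, and Section 3 presents the estimator and its guarantees. Examples are in Section 4 and open questions in Section 5. The appendix contains the proofs.

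## 2 Preliminaries

Let $\mathcal U$ be the set of even densities that are non-increasing on $(0,\infty)$, where we take them to be right-continuous. Write $f_t=f(\cdot-t)$. We observe $n$ independent draws from $f_\mu$, where
$$f\in\mathcal U,\qquad \sup f\le H,\qquad |\mu|\le R .$$
The bounds $H$ and $R$ are known and enter only through a logarithm. Some dependence on them is necessary under pure privacy, even for Gaussians (Karwa and Vadhan, 2018). Throughout, $0<\varepsilon\le1$, and $c,C$ are positive absolute constants that may change from line to line.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one entry.

**Definition 1.** A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\mathbb P(\mathcal M(x)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in A)$ for all neighbors $x,x'$ and measurable $A$. It is *$\varepsilon$-stable* if $\mathrm{TV}(\mathcal M(x),\mathcal M(x'))\le\varepsilon$ for all neighbors.

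Stability is the weaker requirement. It follows from $\varepsilon$-DP, from $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/2$, and from $\varepsilon$-Gaussian differential privacy. Our estimator is $\varepsilon$-DP, and we compare it with all $\varepsilon$-stable estimators.

### 2.2 Two Benchmarks

For densities $p$ and $q$, define
$$D_\varepsilon(p,q)=\int|p-q|\,\min\Big\{\varepsilon,\frac{|p-q|}{p+q}\Big\}.$$
The following is a version of the testing bound of Canonne et al. (2019); see also Asi et al. (2024).

**Lemma 1.** *For an $\varepsilon$-stable $\mathcal M$ and $D=D_\varepsilon(p,q)$,*
$$\mathrm{TV}\big(\mathcal M(p^{\otimes n}),\mathcal M(q^{\otimes n})\big)\le\min\big\{n\varepsilon\|p-q\|_1,\ nD+\sqrt{2nD}\big\}.$$

Thus a shift $t$ with $nD_\varepsilon(f,f_t)\le1/40$ cannot be reliably detected, even when $f$ is known. We call this the *private two-point bound*.

The second benchmark allows a little uncertainty about the shape.

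**Definition 2.** Let $\mathcal N_m(f)$ be the set of $g\in\mathcal U$ such that
$$\Big|\Big(\int_Ig\Big)^{1/2}-\Big(\int_If\Big)^{1/2}\Big|\le m^{-1/2}\quad\text{for every interval }I.$$
The *local minimax error* $r_{m,\varepsilon}(f)$ is the infimum of all $r$ with the following property. Some $\varepsilon$-stable estimator, given $m$ draws from $g_\mu$, has error at most $r$ with probability at least $2/3$, for all $g\in\mathcal N_m(f)$ and $|\mu|\le R$.

The estimator in this definition may depend on $f$. It therefore knows the expected count of every interval, placed relative to the center, to within the order of its sampling fluctuation.

## 3 Methodology

Fix a failure probability $0<\alpha<1/2$. With a large absolute constant $C_1$, put
$$L=C_1\log\frac{n(2+RH)}{\alpha},\qquad \gamma=\min\Big\{R,\frac{\alpha}{4nH}\Big\}.$$
The candidate centers are $\Theta=\gamma\mathbb Z\cap[-R,R]$. The scales are $\mathcal S=\{2\gamma,4\gamma,8\gamma,\dots\}\cap(0,8R]$.

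### 3.1 The Mirror Score

For a candidate $\theta$, separate each observation into its distance $|X_i-\theta|$ and its sign. If $|\theta-\mu|=\Delta$, then an observation at distance $r$ lies on the same side of $\theta$ as $\mu$ with probability
$$\frac{f(r-\Delta)}{f(r-\Delta)+f(r+\Delta)}\ge\frac12. \tag{1}$$
Given all distances, the signs are independent. They are fair at the true center, and otherwise they all lean the same way. We use the distances to find where they should lean most.

For an interval $I\subset[0,\infty)$, let $N(I)$ be the number of distances in $I$ and $T(I)$ the sum of the corresponding signs. Put
$$\sigma(I)=\sqrt{L\,(N(I)+L)}.$$

A *block at scale $s$* is an interval
$$B=[jw,(j+7)w),\qquad w\in\{s,2s,4s,\dots\},\quad j\in\{1,2,\dots\},\quad jw\le ns.$$
It consists of seven bins of width $w$, and it is called *inner* if $j\le4$. There are at most $2n$ blocks at each scale. Write $N_B,T_B,\sigma_B$ for the statistics of $B$, and define
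$$G_B=\big(N(\text{first bin})-N(\text{last bin})\big)_+,\qquad v_B=\frac sw,\qquad u_B=\frac{v_BL}{\sigma_B}.$$
The weight of the block is $\psi_B=\chi_Ba_B$, where
$$\chi_B=\min\Big\{1,\Big(\frac{G_B}{\sigma_B}-10\Big)_+\Big\},\qquad 
a_B=\begin{cases}\min\{u_B,\varepsilon\}&B\text{ inner},\\ \min\{u_B,(2\varepsilon-u_B)_+\}&\text{otherwise.}\end{cases}$$
The factor $\chi_B$ selects blocks across which the density visibly falls. The factor $a_B$ limits the influence of one observation. Neither uses the signs.

Let $[T]_G$ be the projection of $T$ onto $[-G,G]$. Summing over the blocks at scale $s$, set
$$Z_s=\sum_B\psi_B[T_B]_{G_B},\qquad W_s=\sum_B\psi_Bv_BG_B .$$

**Definition 3.** The *mirror score* of $\theta$ is
$$S(\theta)=\max\Big\{0,\ \ \varepsilon\max_I\big(|T(I)|-5\sigma(I)\big),\ \ \max_{s\in\mathcal S}\big(|Z_s|-W_s/64\big)\Big\}.$$

The interval term detects one large imbalance. The block term adds up many imbalances, each of which may be too small to detect alone.

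### 3.2 Sensitivity of the Score

One record can change the weight given to many others. Clipping controls this effect. The factor $\chi_B$ moves by $O(1/\sigma_B)$, and it moves only when the clipping level $G_B$ is $O(\sigma_B)$.

**Lemma 2.** *There is an absolute constant $C_2$ such that, for every dataset and every $\theta$, replacing one record changes $S(\theta)$ by at most $C_2\varepsilon$.*

### 3.3 The Private Estimator

We apply the exponential mechanism (McSherry and Talwar, 2007).

> **Algorithm 1** The Private Mirror Estimator
>
> **Input:** data $X_1,\dots,X_n$; parameters $\varepsilon,\alpha,R,H$.
>
> 1. Compute the mirror score $S$ on $\Theta$.
> 2. Draw $\hat\theta\in\Theta$ with probability proportional to $\exp\{-S(\theta)/(2C_2)\}$.
>
> **Output:** $\hat\theta$.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP. It can be run with $\mathrm{poly}(n,L)$ real arithmetic operations.*

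### 3.4 Instance Optimality

Our main result compares the algorithm with an estimator tailored to each density.

**Theorem 2.** *There are absolute constants $C_0,C$ such that the following holds for all integers $m\ge1$ and $n\ge C_0Lm$. For every $f\in\mathcal U$ bounded by $H$ and every $|\mu|\le R$,*
$$\mathbb P\big(|\hat\theta-\mu|\le C\,r_{m,\varepsilon}(f)\big)\ge1-\alpha .$$

The guarantee is also uniform over neighborhoods. If $g\in\mathcal N_{4m}(f)$, then $\mathcal N_{4m}(g)\subset\mathcal N_m(f)$, and hence $r_{4m,\varepsilon}(g)\le r_{m,\varepsilon}(f)$. So for $n\ge4C_0Lm$, the same error bound holds at every such $g$ bounded by $H$.

The proof turns an error of the algorithm into a lower bound. If a wrong candidate has a small score, then $f$ splits into three parts:

1. A part whose shift moves too few records for a private estimator to notice.
2. A part that can be deleted without leaving $\mathcal N_m(f)$.
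3. A sum of small drops, whose positions can be randomized within $\mathcal N_m(f)$ so as to hide the shift.

### 3.5 Comparison with the Two-Point Bound

Let $\mathcal U_k$ be the mixtures of at most $k$ even log-concave densities, and put $\mathcal U_\infty=\mathcal U$. The algorithm is not given $k$.

**Theorem 3.** *In the setting of Theorem 2, let $m\ge3$. With probability at least $1-\alpha$, the following hold.*

1. *If $f\in\mathcal U_k$ with $1\le k\le\infty$, and $K'=\min\{k\log m,m^{1/3}\}$, then*
$$m\,D_\varepsilon(f_{\hat\theta},f_\mu)\le C\Big(\log m+\min\big\{K'^{1/2},\ \varepsilon K'^{3/4}m^{1/4}\big\}\Big).$$
2. *If $f$ is a mixture of $k$ centered uniform densities, then*
$$m\,\|f_{\hat\theta}-f_\mu\|_1\le C\,(k^{3/2}+1/\varepsilon).$$

The polynomial term in the first part is necessary.

**Theorem 4.** *Let $3\le k\le\infty$ and $K=\min\{k,n^{1/3}\}$. For every estimator $\tilde\theta$ based on $n$ observations, there are $f\in\mathcal U_k$ bounded by $1$ and $|\mu|\le1$ such that, with probability at least $1/3$,*
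$$n\,D_\varepsilon(f_{\tilde\theta},f_\mu)\ge c\min\big\{K^{1/2},\ \varepsilon K^{3/4}n^{1/4}\big\}.$$

Up to logarithms, the private two-point bound is therefore attainable over $\mathcal U_k$ exactly when $K$ is bounded or $\varepsilon\lesssim K^{-3/4}n^{-1/4}$. Over all of $\mathcal U$, the gap is $1+\min\{\varepsilon\sqrt n,n^{1/6}\}$.

## 4 Illustrations

Here $\tilde O$ hides powers of $L$, and $n\varepsilon$ is assumed to exceed a suitable power of $L$.

**Example 1.** Let $f$ be the uniform density on $[-1,1]$, or its equal mixture with a standard Gaussian. The jumps give $D_\varepsilon(f,f_t)\asymp\varepsilon\min\{t,1\}$. The error is $\tilde O(1/(n\varepsilon))$, with no $n^{-1/2}$ term.

**Example 2.** Let $f$ be the semicircle density. At distance $y\gg t$ from an endpoint, and away from the center, a shift $t$ changes $f$ by about $ty^{-1/2}$. The relative change is about $t/y$. Splitting the integral at $y=t/\varepsilon$ gives $D_\varepsilon(f,f_t)\asymp\min\{\varepsilon^{1/2}t^{3/2},\varepsilon t,\varepsilon\}$. The error is
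$$\tilde O\big(n^{-2/3}\varepsilon^{-1/3}+1/(n\varepsilon)\big),$$
which is optimal up to logarithms by Lemma 1. For $n^{-1/2}\ll\varepsilon\ll1$, this exceeds both the non-private rate and $1/(n\varepsilon)$.

**Example 3.** Let $f$ mix $k\le n^{1/3}$ uniform densities with unknown half-widths in $[1,2]$. By Theorem 3 the error is $\tilde O(k^{3/2}/n+1/(n\varepsilon))$. The costs of adaptation and privacy add. Applying the non-private bound $k^{3/2}/n$ to $1/\varepsilon$ separate groups would instead give $k^{3/2}/(n\varepsilon)$.

## 5 Discussion

One private estimator is locally minimax over all symmetric unimodal densities, and it never releases an estimate of the shape. Our guarantee loses a factor $L$ in the sample size, and Theorem 3 loses a further logarithm. We have not determined which logarithms are needed at a given density, and we have not optimized the constants. Other open questions are whether approximate privacy can remove the bounds $R$ and $H$, and what the analogous result is in higher dimensions.

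## References

Asi, H., Duchi, J., Haque, S., Li, Z. and Ruan, F. (2024). Universally instance-optimal mechanisms for private statistical estimation. *COLT*.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

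Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *COLT*.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.

Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *JRSS B* 80.

McMillan, A., Smith, A. and Ullman, J. (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

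Xia, X. and Cai, Z. (2023). Adaptive false discovery rate control with privacy guarantee. arXiv:2305.19482.

# Appendix

## A Proof of Lemma 1

Fix a measurable set $A$ and let $\Phi(x)=\mathbb P(\mathcal M(x)\in A)$. Draw the sample from $(1-t)p+tq$, and put $\Phi_i(x)=\mathbb E[\Phi\mid X_i=x]-\mathbb E\Phi$. Stability gives $|\Phi_i|\le\varepsilon$. Orthogonality gives $\sum_i\mathbb E\Phi_i(X_i)^2\le\operatorname{Var}\Phi\le1/4$. Moreover,
$$\frac{d}{dt}\mathbb E\Phi=\sum_i\int(q-p)\Phi_i,$$
which proves the first bound.

For the second, the region $|p-q|>\varepsilon(p+q)$ contributes at most $nD$ to the derivative. By Cauchy–Schwarz, its complement contributes at most $\frac12\sqrt{nD/\min\{t,1-t\}}$. Integrate over $t\in(0,1)$. ∎

## B Proofs of Lemma 2 and Theorem 1

**Chains of blocks.** Fix $s$ and $r\ge0$, and number the bins of a block from $0$ to $6$. The blocks that contain $r$ in bin $o$ are nested. Indeed, let $z$ be the largest multiple of $w$ not exceeding $r$. The block with bin width $w$ is $[z-ow,z+(7-o)w)$. Doubling $w$ either keeps $z$ or lowers it by $w$, and in both cases the interval grows.

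The blocks containing $r$ thus form seven chains. Going up a chain, $\sigma_B$ does not decrease, so **$u_B$ at least halves at each step**. Also, at most 16 inner blocks contain $r$, because these satisfy $w\le r<11w$.

**Proof of Lemma 2.** Keep $L$, the scales and the blocks fixed. It suffices to bound the effect of adding one point, at distance $r$. Primes denote the new values. Each of $N,T,G$ changes by at most $1$, and
$$0\le\sigma'-\sigma\le\tfrac12,\qquad \sigma'\le\sqrt2\,\sigma,\qquad 0\le u-u'\le\frac{u}{2(N+L)}.$$
So the interval term changes by at most $4\varepsilon$.

Consider a block containing $r$, and let $q$ be either $[T]_G$ or $vG$. Then $|q|\le G\le N$ and $|q'-q|\le1$. If $\chi'\ne\chi$, then $G\le17\sigma$, and hence $|\chi'-\chi|\le10/\sigma$. In all cases, $|\chi'q'-\chi q|\le C$.

If $u\le3\varepsilon$, we use $a'\le u$ and $|a'-a|\le u-u'$ to get
$$|a'\chi'q'-a\chi q|\le Cu+(u-u')N\le Cu.$$
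These values of $u$ sum to at most $6\varepsilon$ in each chain.

If $u>3\varepsilon$, then $u'>2\varepsilon$. So $a=a'=0$, unless the block is inner, in which case $a=a'=\varepsilon$. At most 16 such blocks contribute, each by at most $C\varepsilon$.

Thus every $Z_s$ and $W_s$ changes by at most $C\varepsilon$, and so does $S$. ∎

**Proof of Theorem 1.** By Lemma 2, replacing a record changes each sampling weight, and their sum, by a factor of at most $e^{\varepsilon/2}$. This gives $\varepsilon$-DP.

The score is piecewise constant in $\theta$. Its breakpoints are among the points $(X_i+X_j)/2$ and $X_i\pm ls$, with $s\in\mathcal S$ and integers $0\le l\le8n$. There are $O(n^2L)$ of them. Evaluate the score on each piece and at each breakpoint, count the grid points there, and sample accordingly. ∎

## C A Decomposition of the Density

Put
$$F=mf,\qquad \phi=\sqrt F,\qquad \eta=\sqrt{mL/n},$$
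so that $nf=LF/\eta^2$. We fix a small absolute constant $\kappa$, and then take $C_0$ so large that $\eta/\kappa$ is sufficiently small. The constants $c,C$ below do not depend on $\kappa$ or $\eta$.

Let $\nu$ be the measure on $(0,\infty)$ with $\nu((x,\infty))=F(x)$. A *cell at scale $s$* is an interval $Q=(jw,(j+1)w]$ with an integer $j\ge4$ and $w=w_Q\in\{s,2s,\dots\}$. Define
$$\phi_Q=\phi((j-1)w),\qquad h_Q=\phi_Q-\phi((j+2)w),\qquad v_Q=s/w,$$
$$\delta_Q=\nu(Q),\qquad F_Q(x)=\nu\big(Q\cap(|x|,\infty)\big).$$
Note that $\delta_Q\le2\phi_Qh_Q$. We also write $3Q=[(j-1)w,(j+2)w]$ and $Q^*=[(j-\frac12)w,(j+\frac32)w]$.

**Lemma 3.** *With probability at least $1-\alpha$, either $|\hat\theta-\mu|\le\gamma$, or the following holds for some $s\in[\,|\hat\theta-\mu|,8R\,]$ and $b=4s$. There are a finite family $\mathcal Q$ of disjoint cells at scale $s$ and a decomposition*
$$F=F_0+F_1+\sum_{Q\in\mathcal Q}F_Q,$$
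*where $F_0,F_1$ are non-negative, even and non-increasing on $(0,\infty)$, such that:*

- *(a) $\|F_0-F_0(\cdot-d)\|_1\le C(\eta+d/s)/\varepsilon$ for $d>0$, and $F_0(b)\le C/(\varepsilon s)$.*
- *(b) $F_1\le F(b)$, $F_1(x)=0$ for $|x|\ge b$, and $\int_0^xF_1\le C\eta\sqrt{xF(b)}$ for $x>0$.*
- *(c) Each $Q\in\mathcal Q$ has $w_Q\phi_Q^2\ge1$ and $\sqrt{w_Q}\,h_Q\le\kappa$. Moreover $\sum_{\mathcal Q}v_Q^2\le C$, and no point lies in more than 12 of the sets $Q^*$.*
- *(d) $\int_0^sF\le C(1/\varepsilon+\sqrt m)$.*

We will use these consequences of (c), for $Q\in\mathcal Q$:
$$(1-\kappa)\phi_Q\le\phi\le\phi_Q\ \text{ on }3Q,\qquad \delta_Q\le2\kappa\phi_Q/\sqrt{w_Q}\le2\kappa\phi_Q^2. \tag{2}$$

**Proof.** Moving $\mu$ to a grid point within distance $\gamma$ changes the law of the sample by at most $n\gamma H\le\alpha/4$ in total variation. We therefore assume $\mu\in\Theta$, and allow an extra error $\gamma$.

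*Step 1: concentration.* We use the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, they imply that with probability at least $1-\delta$,
$$\sup_A\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le2\sqrt{\frac{\log\Pi(2n)+\log(8/\delta)}{n}}.$$
Apply this to unions of at most two intervals. With probability at least $1-\alpha/4$, the count $N$ of each such set satisfies
$$|\sqrt N-\sqrt{\mathbb EN}|\le\sqrt L,\qquad\text{and hence}\qquad |N-\mathbb EN|\le\sqrt{5L(N+L)}. \tag{3}$$
In particular, $|T(I)-\mathbb ET(I)|\le5\sigma(I)$ for all $\theta$ and $I$.

Now fix $\theta$ and $s$. Let $\mathbb E'$ denote expectation given the distances $r_i$. Flipping sign $i$ changes $Z_s$ by at most $2c_i$, where $c_i=\sum_{B\ni r_i}\psi_B$. Since $\psi_B\le u_B$ and $u_B$ halves along chains, each chain satisfies $(\sum\psi_B)^2\le4\sum\psi_Bu_B$. Therefore
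$$\sum_ic_i^2\le28\sum_B\psi_Bu_BN_B\le28\sum_B\psi_Bv_B\sigma_B\le3W_s,$$
where we used that $\psi_B>0$ implies $G_B>10\sigma_B$. By the bounded differences inequality, with probability at least $1-2e^{-L}$,
$$|Z_s-\mathbb E'Z_s|\le\sqrt{6W_sL}\le W_s/128+192L. \tag{4}$$

Orient the signs toward $\mu$, which does not affect the score. By (1), their conditional means $p_i$ lie in $[0,1]$. Let $A_B=\mathbb E'T_B=\sum_{r_i\in B}p_i$. Chernoff's bound gives, with probability at least $1-e^{-L/8}$,
$$A_B\ge\tfrac12\mathbb ET_B\qquad\text{if }\mathbb ET_B\ge L. \tag{5}$$

For large $C_1$, a union bound shows that (4) and (5) hold for all $\theta,s,B$ with probability at least $1-\alpha/4$.

At $\theta=\mu$ the signs are fair, so (3) and (4) give $S(\mu)\le192L$. With probability at least $1-\alpha/4$, the output satisfies
$$S(\hat\theta)\le S(\mu)+2C_2\log(4|\Theta|/\alpha)\le CL.$$

Assume all these events, and fix any $\theta\in\Theta$ with $\theta\ne\mu$ and $S(\theta)\le CL$. Put $\Delta=|\theta-\mu|\ge\gamma$ and choose $s\in\mathcal S$ with $2\Delta\le s<4\Delta$. Then $s\ge\Delta+\gamma$. It remains to build the decomposition at this scale.

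*Step 2: consequences of a small score.* The interval term and (3) give $\mathbb ET(I)\le C(L/\varepsilon+\sqrt{L\,\mathbb EN(I)})$. In terms of $F$, every interval $I\subset[0,\infty)$ satisfies
$$\int_I\big(F(r-\Delta)-F(r+\Delta)\big)dr\le C\eta\bigg(\frac1\varepsilon+\Big(\int_I\big(F(r-\Delta)+F(r+\Delta)\big)dr\Big)^{1/2}\bigg). \tag{6}$$

We next prove that
$$W_s\le CL. \tag{7}$$
Fix $w$ and let $y_j^2=\mathbb EN([jw,(j+1)w))$. The sequence $y_j\ge0$ is non-increasing for $j\ge1$. For $B=[jw,(j+7)w)$, put $\Gamma_B=y_j^2-y_{j+6}^2$. By (3),
$$|G_B-\Gamma_B|\le5\sigma_B,\qquad \sqrt{L/2}\;y_j\le\sigma_B\le C\sqrt L\,(y_j+\sqrt L). \tag{8}$$

Let $\bar f(x)$ be the average of $f$ over $[x-\Delta,x+\Delta]$. Then
$$\mathbb ET_B=2n\Delta\big(\bar f(jw)-\bar f((j+7)w)\big).$$
Since $w\ge2\Delta$, monotonicity gives $y_j^2\le2nw\bar f(jw)$ and $y_{j+6}^2\ge2nw\bar f((j+7)w)$. Hence
$$\mathbb ET_B\ge(\Delta/w)\Gamma_B\ge v_B\Gamma_B/4. \tag{9}$$

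Consider a block with $\psi_B>0$. It has $G_B>10\sigma_B$, so $\Gamma_B\ge G_B/2\ge5\sigma_B$. We claim that
$$\mathbb E'[T_B]_{G_B}\ge\tfrac12\min\{A_B,G_B/4\}. \tag{10}$$
Replace each $p_i$ by $tp_i$, for $t\in[0,1]$. The expectation vanishes at $t=0$. Its derivative is at least
$$\sum_{r_i\in B}p_i\,\mathbb P_t\big(|T_B^{(-i)}|\le G_B-1\big)\ge0,$$
where $T_B^{(-i)}$ omits sign $i$. The variance of $T_B^{(-i)}$ is at most $N_B\le G_B^2/100$, and $G_B\ge10$. By Chebyshev's inequality, each probability is at least $1/2$ while $tA_B\le G_B/4$. This proves (10).

If also $\mathbb ET_B\ge L$, then (5), (9) and (10) give $\mathbb E'[T_B]_{G_B}\ge v_BG_B/32$.

If instead $\mathbb ET_B<L$, then $5\sigma_B\le\Gamma_B<4L/v_B$, so $y_j\le2\sqrt L/v_B$ by (8). The contribution of the block to $W_s$ is at most
$$Lv_B^2G_B/\sigma_B\le C\sqrt L\,v_B^2\,(y_j-y_{j+6}).$$
At a fixed width $w$, these contributions telescope to at most $CLs/w$. Their total over all widths is at most $CL$.

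Therefore $\mathbb E'Z_s\ge W_s/32-CL$. By (4), $S(\theta)\ge W_s/128-CL$, which proves (7).

*Step 3: a partition of $(b,\infty)$.* Classify the cells as follows.

- A cell is *thin* if $\phi_Q^2<1/s$.
- A cell that is not thin is *flat* if $\sqrt{w_Q}\,h_Q\le\kappa$.
- Any other cell is *light* if $\varepsilon\sqrt{w_Q}\,\phi_Q<v_Q$, and *heavy* otherwise.

Call a cell a *root* if $4\le j\le7$. The roots partition $(b,\infty)$. Light cells satisfy
$$\varepsilon s\,\phi_Qh_Q\le v_Q^2\sqrt{w_Q}\,h_Q. \tag{11}$$

Let $Q$ be light or heavy. Since $xF(x)\le m/2$ and $Q$ is not thin, we have $(j-1)w\le ms$. So $B=[(j-3)w,(j+4)w)$ is a block, and it is inner when $Q$ is a root. Let $y^2$ and $y'^2$ be the expected counts of its first and last bins. By monotonicity,
$$y\ge\frac{\sqrt{2Lw}}{\eta}\,\phi_Q\ge\sqrt L,\qquad y-y'\ge\frac{\sqrt{2Lw}}{\eta}\,h_Q .$$
With (8), these inequalities give
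$$\frac{\Gamma_B}{\sigma_B}\ge\frac{c\sqrt w\,h_Q}{\eta}\ge16,\qquad \Gamma_B\ge\frac{Lw\phi_Qh_Q}{\eta^2},\qquad \sigma_B\ge L\sqrt w\,\phi_Q.$$
In particular, $\chi_B=1$ and $G_B\ge\Gamma_B/2$.

If $Q$ is heavy, then $u_B\le\varepsilon$ and $\psi_B=u_B$. The block contributes at least $cLv_Q^2\sqrt w\,h_Q/\eta$ to $W_s$.

If $Q$ is a light root, then $\psi_B=\min\{u_B,\varepsilon\}$. In either case of the minimum, the contribution is at least $cL\varepsilon s\phi_Qh_Q/\eta$, where the first case uses (11).

Distinct cells give distinct blocks, so (7) yields
$$\sum_{\text{heavy}}v_Q^2\sqrt{w_Q}\,h_Q+\sum_{\text{light roots}}\varepsilon s\,\phi_Qh_Q\le C\eta. \tag{12}$$
It follows that $\sum_{\text{heavy}}v_Q^2\le C\eta/\kappa<1$. Thus no heavy cell has width $s$.

Start from the roots and repeatedly halve every heavy cell. The result is a locally finite partition of $(b,\infty)$ into thin, flat and light cells. Let $\mathcal Q$ be its flat cells, of which there are finitely many. Each is a root or has a heavy parent, so
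$$\sum_{\mathcal Q}v_Q^2\le\tfrac{16}3+8\sum_{\text{heavy}}v_Q^2\le14 .$$

A light cell $Q$ with a heavy parent $P$ has $h_Q\le h_P$, because $3Q\subset3P$. By (11), $\varepsilon s\phi_Qh_Q\le4v_P^2\sqrt{w_P}\,h_P$. So (12) bounds the $\nu$-mass of the light cells of the partition by $C\eta/(\varepsilon s)$. The thin cells lie where $F<1/s$, so their mass is at most $1/s$. Together,
$$\nu(\text{thin and light cells of the partition})\le C/(\varepsilon s). \tag{13}$$

To bound the overlap, suppose that $Q,Q'\in\mathcal Q$, that $Q^*$ meets $Q'^*$, and that $w_{Q'}\le w_Q/16$. Then $Q'$ is not a root, since otherwise $Q'^*\subset[0,9w_{Q'}]$ would miss $Q^*$. Let $P$ be its heavy parent. The interval $3P$ contains $Q'^*$ and has length less than $w_Q/2$, so $3P\subset3Q$. Then $\sqrt{w_P}\,h_P\le\sqrt{w_Q}\,h_Q\le\kappa$, a contradiction.

The sets $Q^*$ containing a given point therefore have at most four different widths, with at most three sets of each width. This proves (c).

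*Step 4: the center.* Taking $I=[0,\infty)$ in (6) gives $\int_{-\Delta}^\Delta F\le C(1/\varepsilon+\sqrt m)$, which implies (d).

Put $M(x)=\int_0^xF$. Sum (6) over $I=[(2l+1)\Delta,(2l+1)\Delta+x]$ for $l=0,\dots,7$. The left sides telescope. Since $16\Delta>b$, we obtain
$$M(x)-xF(b)\le C\eta\big(1/\varepsilon+\sqrt{M(x)}\big),\qquad 0<x\le b. \tag{14}$$
Let $x_1$ be the largest $x\le b$ with $M(x)\le\varepsilon^{-2}$. Define
$$F_{\rm top}=(F-F(x_1))_+,\qquad F_1=\big(\min\{F,F(x_1)\}-F(b)\big)_+,\qquad F_0=F_{\rm top}+\sum_{\text{thin, light}}F_Q,$$
where the sum is over cells of the partition. These functions give the required decomposition of $F$.

By (14), $\|F_{\rm top}\|_1\le C\eta/\varepsilon$. Also, $\|F_Q-F_Q(\cdot-d)\|_1\le2d\delta_Q$. With (13), this proves (a).

If $x_1=b$, then $F_1=0$ and (b) holds. Otherwise $M(x)\ge\varepsilon^{-2}\ge1$ on $[x_1,b]$. There (14) gives $M(x)\le2xF(b)$, and then $\int_0^xF_1\le C\eta\sqrt{xF(b)}$. The last bound extends to all $x>0$, because $F_1$ is constant on $[0,x_1]$ and vanishes beyond $b$. Finally, $x_1F(b)\ge1/2$ gives $F_1(0)\le C\eta\sqrt{F(b)/x_1}\le F(b)$. This proves (b). ∎

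## D Proof of Theorem 2

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over product measures, and $\mathrm{TV}\le\mathsf h$. Let $P_\lambda$ be the law of a Poisson process with intensity $\lambda$.

**Lemma 4.** *Let $\Omega\subset\mathbb R$ have measure at most $4w$. Suppose that $0\le\delta\le\beta$, $\delta^2w\le\beta$ and $0<d\le w$, with $\beta>0$. Let $\lambda_U,\lambda'_U:\Omega\to[\beta,\beta+\delta]$ be random intensities. Suppose that $e_U=\lambda'_U-\lambda_U$ satisfies $\|e_U\|_1\le2\delta d$, and $\mathbb E|e_U(x)|\le4\delta d/w$ for all $x$. Then*
$$\mathsf h^2\big(\mathbb EP_{\lambda_U},\mathbb EP_{\lambda'_U}\big)\le C(d/w)^2 .$$

**Proof.** Let $q=\exp(\mathbb E\log\lambda_U)$, and let $\ell,\ell'$ be the densities of the two mixtures with respect to $P_q$. The inequality $t-\log(1+t)\le t^2$, valid for $t\ge-1/2$, gives $\mathbb E\lambda_U-q\le\delta^2/\beta$. By Jensen's inequality,
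$$\ell\ge\exp\Big(-\int_\Omega(\mathbb E\lambda_U-q)\Big)\ge e^{-4}.$$
Hence $\mathsf h^2\le e^4\int(\ell-\ell')^2dP_q$.

Write $\langle g,g'\rangle=\int_\Omega gg'/q$. Poisson likelihood ratios satisfy
$$\int\frac{dP_\lambda}{dP_q}\frac{dP_{\lambda'}}{dP_q}\,dP_q=e^{\langle\lambda-q,\lambda'-q\rangle}.$$
Let $V$ be an independent copy of $U$, and put $x=\langle e_U,\lambda_V-q\rangle$, $y=\langle\lambda_U-q,e_V\rangle$ and $z=\langle e_U,e_V\rangle$. Then
$$\int(\ell-\ell')^2dP_q=\mathbb E\Big[e^{\langle\lambda_U-q,\lambda_V-q\rangle}\big\{(e^x-1)(e^y-1)+e^{x+y}(e^z-1)\big\}\Big].$$
All four inner products are at most $4$ in absolute value. The assumptions give $|x|,|y|\le2d/w$ and $\mathbb E|z|\le64(d/w)^2$. The lemma follows. ∎

To pass to a fixed sample size, consider two Poisson mixtures whose intensities all have the same total mass, at least $m$. The number of points has the same law in both, and it is at least $m$ with probability at least $1/2$. Conditioning on this number shows that
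$$\mathrm{TV}(\text{mixtures of }m\text{ normalized draws})\le2\,\mathrm{TV}(\text{Poisson mixtures}). \tag{15}$$

**Proof of Theorem 2.** Shifting $f$ by $\gamma$ changes the law of $m$ draws by less than $1/3$ in total variation. So $r_{m,\varepsilon}(f)\ge\gamma/2$, which settles the first case of Lemma 3. In the second case, we show that $r_{m,\varepsilon}(f)\ge d/2$ for $d=c_0s$, where $c_0\le1/8$ is a small constant.

*A random density in the neighborhood.* For $Q\in\mathcal Q$, draw $U_Q$ independently and uniformly from $[0,w_Q/4]$. Put
$$\tilde F_Q(x)=\tfrac12\nu\big(Q\cap(|x|-U_Q,\infty)\big)+\tfrac12\nu\big(Q\cap(|x|+U_Q,\infty)\big),\qquad \tilde F=F_0+\sum_{\mathcal Q}\tilde F_Q.$$
The function $\tilde F$ is even and non-increasing on $(0,\infty)$. Each difference $\tilde F_Q-F_Q$ is bounded by $\delta_Q$ and supported on $\Omega_Q=Q^*\cup(-Q^*)$. It integrates to zero over each of $\pm Q^*$.

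So $\tilde F$ has the fixed mass $m'=m-\|F_1\|_1$. By (b), $m-m'\le C\eta\sqrt m\le m/2$. Let $g_U=\tilde F/m'$.

Fix an interval $I$. A window $J=\pm Q^*$ contributes to $\int_I(\tilde F-F)$ only if it contains an endpoint of $I$, and at most 24 windows do. By (2), each contributes at most
$$\delta_Q|I\cap J|\le C\kappa\phi_Q|I\cap J|^{1/2}\le C\kappa\Big(\int_IF\Big)^{1/2}.$$
With $l=|I\cap[-b,b]|$, part (b) gives
$$\int_IF_1\le2\int_0^{l/2}F_1\le C\eta\sqrt{lF(b)}\le C\eta\Big(\int_IF\Big)^{1/2}.$$
Hence $(\int_I\tilde F)^{1/2}$ and $(\int_IF)^{1/2}$ differ by at most $C(\kappa+\eta)$. Rescaling $\tilde F$ to mass $m$ adds at most $\sqrt m-\sqrt{m'}\le C\eta$. For small $\kappa$ and $\eta$, we conclude that $g_U\in\mathcal N_m(f)$ for every $U$.

*Shifting the randomized part.* Let $P_0,P_1,P_2$ be the laws of $m$ draws, averaged over $U$, from the respective densities
$$g_U,\qquad \Big(F_0+\sum_{\mathcal Q}\tilde F_Q(\cdot-d)\Big)\Big/m',\qquad g_U(\cdot-d).$$
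For $t\in\{0,d\}$, we have $\tilde F_Q(\cdot-t)=F_Q$ outside $\Omega_Q$. Put $\beta_Q=\phi_Q^2/24$. Then
$$F_0+\sum_{\mathcal Q}\tilde F_Q(\cdot-t)=F_*+\sum_{\mathcal Q}\big(\beta_Q+\tilde F_Q(\cdot-t)\big)\mathbf 1_{\Omega_Q}, \tag{16}$$
where $F_*=F-F_1-\sum_{\mathcal Q}(\beta_Q+F_Q)\mathbf 1_{\Omega_Q}$ depends on neither $U$ nor $t$.

We check that $F_*\ge0$. The function $F-F_1$ is non-increasing in $|x|$ and equals $F$ for $|x|\ge b$. By (2), it is at least $(1-\kappa)^2\phi_Q^2$ on $\Omega_Q$. At a point covered by some windows, take the largest of their values $\phi_Q$. The subtracted sum is at most $(\frac12+24\kappa)\phi_Q^2$, which is smaller than $(1-\kappa)^2\phi_Q^2$ for small $\kappa$.

Multiply (16) by $2$, so that its mass is at least $m$. The resulting Poisson mixture is a superposition of independent processes, one for each term. We apply Lemma 4 to the term of $Q$, with $\beta=2\beta_Q$, $\delta=2\delta_Q$ and $w=w_Q$. Its hypotheses hold for the following reasons.

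- The bounds $\delta\le\beta$ and $\delta^2w\le\beta$ follow from (2).
- The bound $\|e_U\|_1\le2\delta d$ holds because $2\tilde F_Q$ has total variation $2\delta$.
- The bound $\mathbb E|e_U(x)|\le4\delta d/w$ holds because $U_Q$ has density at most $4/w$.

By (c) and (15),
$$\mathrm{TV}(P_0,P_1)\le C\Big(\sum_{\mathcal Q}(d/w_Q)^2\Big)^{1/2}\le Cc_0.$$

*Shifting the remaining part.* Let $\mathcal M$ be $\varepsilon$-stable. Apply the first bound of Lemma 1 for each $U$, and use (a):
$$\mathrm{TV}\big(\mathcal M(P_1),\mathcal M(P_2)\big)\le\frac{m\varepsilon}{m'}\|F_0-F_0(\cdot-d)\|_1\le C(\eta+c_0).$$

For small $c_0$ and $\eta$, it follows that $\mathrm{TV}(\mathcal M(P_0),\mathcal M(P_2))<1/3$. Both centers $0$ and $d$ lie in $[-R,R]$. So $\mathcal M$ cannot have error less than $d/2$ with probability at least $2/3$ at both centers for every $g_U$. Thus
$$r_{m,\varepsilon}(f)\ge c_0s/2\ge c_0|\hat\theta-\mu|/2. \qquad∎$$

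## E Proof of Theorem 3

Put $d=|\hat\theta-\mu|$. If $d\le\gamma$, then $m\|f-f_d\|_1\le1$ and both claims hold. Otherwise take the decomposition of Lemma 3, with $d\le s$.

For $Q\in\mathcal Q$, let $t_Q=\sqrt s\,\delta_Q/\phi_Q$. This is at most $2\sqrt s$ times the drop of $\phi$ across $Q$. Together with (2) and (c), this gives
$$\sum t_Q^4\le C,\qquad \sum t_Q\le2\sqrt{sF(b)},\qquad s\delta_Q\le2\sqrt{sF(b)}\;t_Q. \tag{17}$$

**Part 1.** If $\varepsilon\le m^{-1/2}$, then (d) gives
$$mD_\varepsilon(f,f_d)\le\varepsilon\|F-F(\cdot-d)\|_1\le4\varepsilon\int_0^sF\le C.$$
So assume $\varepsilon>m^{-1/2}$. Then $sF(b)\le C\sqrt m$ by (d).

Write $\nabla g=g(\cdot+d/2)-g(\cdot-d/2)$ and $F^+=F(\cdot+d/2)+F(\cdot-d/2)$. For any splitting $F=F'+F''$, comparing $|\nabla F'|$ with $|\nabla F''|$ pointwise gives
$$mD_\varepsilon(f,f_d)\le2\varepsilon\|\nabla F'\|_1+4\int\frac{(\nabla F'')^2}{F^+}. \tag{18}$$
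We assign each piece of $F$ to $F'$ or $F''$.

Assign $F_0$ to $F'$, at cost $C$ by (a).

Assign $F_1$ to $F''$. If $F(b)=0$, this piece vanishes. Otherwise $F^+\ge F(b)$ wherever $\nabla F_1\ne0$, and (b) gives $F_1(x)^2\le CF(b)\min\{F(b),1/|x|\}$ on $[-b,b]$. Since $bF(b)\le m$, the cost is at most $C\log m$.

The function $\nabla F_Q$ is supported on $\Omega_Q$, where $F^+\ge\phi_Q^2/2$. It satisfies $|\nabla F_Q|\le\delta_Q$ and $\|\nabla F_Q\|_1\le2s\delta_Q$. Hence
$$\varepsilon\|\nabla F_Q\|_1\le C\varepsilon m^{1/4}t_Q,\qquad \int\frac{(\nabla F_Q)^2}{F^+}\le Ct_Q^2.$$
The windows have bounded overlap. So any subfamily of $\mathcal Q$ can be assigned at cost
$$C\min\Big\{\sum t_Q^2,\ \varepsilon m^{1/4}\sum t_Q\Big\}, \tag{19}$$
where the sums run over that subfamily.

For the whole family, (17) gives $\sum t_Q\le Cm^{1/4}$. By Hölder's inequality,
$$\sum t_Q^2\le\Big(\sum t_Q\Big)^{2/3}\Big(\sum t_Q^4\Big)^{1/3}\le Cm^{1/6}.$$
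This proves the claim when $K'=m^{1/3}$.

Now suppose $K'=k\log m<m^{1/3}$, and write $F=\sum_{i\le k}F^{(i)}$ with even log-concave components. For $Q=(x,x+w]\in\mathcal Q$, call component $i$ *small on $Q$* if $F^{(i)}(x)\le1/(ks)$. Call $Q$ *irregular* if some component that is not small on $Q$ has $F^{(i)}(x+3w/2)<F^{(i)}(x)/2$.

For such a component, $\log_2\max\{F^{(i)},1/(2ks)\}$ falls by at least $1$ on $[x,x+3w/2]\subset Q^*$. Its total fall on $[b,\infty)$ is at most $\log_2(km)$. By bounded overlap, there are at most $CK'$ irregular cells. By (17), (19) and Hölder's inequality, they cost at most
$$C\min\{K'^{1/2},\ \varepsilon m^{1/4}K'^{3/4}\}.$$

On each remaining cell, split $F_Q$ according to the components. The small components have total drop at most $1/s$ over all cells. Assign their parts to $F'$, at cost $C$.

For any other component, log-concavity gives, almost everywhere on $Q$,
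$$|(F^{(i)})'|\le F^{(i)}(x)\,\frac2w\log\frac{F^{(i)}(x+w)}{F^{(i)}(x+3w/2)}\le\frac4w\big(F^{(i)}(x+w)-F^{(i)}(x+3w/2)\big).$$
Summing over these components, the rest of $F_Q$ is Lipschitz with constant $8\phi_Qh_Q/w\le C\phi_Qw^{-3/2}$. Assigning it to $F''$ costs at most $Cv_Q^2$. These costs sum to at most $C$ by (c), which proves Part 1.

**Part 2.** The measure $\nu$ consists of at most $k$ atoms, so at most $k$ of the $t_Q$ are nonzero. By (17), $s\sum\delta_Q\le Ck^{3/4}\sqrt{sF(b)}$. Since $F(b)=F_0(b)+\sum\delta_Q$, part (a) gives
$$sF(b)\le C/\varepsilon+Ck^{3/4}\sqrt{sF(b)}.$$
Hence $sF(b)\le C(1/\varepsilon+k^{3/2})$. By (a) and (b),
$$\|F-F(\cdot-d)\|_1\le C/\varepsilon+2\|F_1\|_1+2s\sum\delta_Q\le C(1/\varepsilon+k^{3/2}). \qquad∎$$

## F Proof of Theorem 4

For a small constant $c_0\le1/16$, put
$$J=\min\{\lfloor(k-1)/2\rfloor,\lfloor n^{1/3}\rfloor\},\qquad a=(nJ)^{-1/4},\qquad w=\tfrac14\sqrt{J/n},\qquad d=c_0/\sqrt n.$$
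Then $J\ge cK$, $aJ\le1$, $2wJ\le1/2$ and $d\le w/4$. Choose intervals $[r_j-w,r_j+w]\subset[1/2,1]$, $j\le J$, with disjoint interiors. Draw $U_j$ independently and uniformly from $[0,w/4]$. With $p(x)=e^{-(|x|-2)_+}$, define
$$\Lambda_U(x)=p(x)+\frac a2\sum_{j=1}^J\big(\mathbf 1\{|x|<r_j-U_j\}+\mathbf 1\{|x|<r_j+U_j\}\big).$$
Its mass lies in $[6,8]$ and does not depend on $U$. The normalized density $f^U$ belongs to $\mathcal U_k$ and is bounded by $1$.

Consider the Poisson mixture with intensity $n\Lambda_U$, and first shift only the steps by $d$. On the $j$th pair of windows, Lemma 4 applies with $\beta\in[n,2n]$ and $\delta=na$, because $\delta^2w/n=1/4$. The total squared Hellinger distance is at most $CJ(d/w)^2\le Cc_0^2$.

Next shift $p$. We have $\mathsf h^2(P_\lambda,P_{\lambda'})\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. So for each $U$, and hence for the mixtures, this step costs at most
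$$n\int\big(\sqrt p-\sqrt{p(\cdot-d)}\big)^2\le Cnd^2=Cc_0^2.$$

By (15), for small $c_0$, the mixtures of $n$ draws at centers $0$ and $d$ are within $1/3$ in total variation. Thus, for some $U$ and some $\mu\in\{0,d\}$, the error $t=|\tilde\theta-\mu|$ is at least $d/2$ with probability at least $1/3$. Write $f=f^U$.

Suppose $d/2\le t\le1$. On each interval $(r_j+U_j,r_j+U_j+d/2)$, we have $\Lambda_U(x-t)-\Lambda_U(x)\ge a/2$. Since $\Lambda_U\le2$,
$$nD_\varepsilon(f,f_t)\ge c\,nJd\,a\min\{\varepsilon,a\}\ge c\min\{\varepsilon J^{3/4}n^{1/4},J^{1/2}\}.$$

Suppose $t>1$. Then $\|f-f_t\|_1=2\int_{-t/2}^{t/2}f\ge1/4$. By Cauchy–Schwarz,
$$nD_\varepsilon(f,f_t)\ge n\varepsilon\int\frac{(f-f_t)^2}{f+f_t}\ge\frac{n\varepsilon}{32}\ge c\,\varepsilon K^{3/4}n^{1/4}.$$
In both cases the stated bound holds. ∎
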